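# Nonparametric Factor Scores and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric factor analysis estimates latent values by searching for a score that makes the measurements conditionally independent and leaves one anchor measurement unbiased. We determine how accurate such a score can be. We first show that the limits of approximate solutions are exactly the solutions of one martingale condition, and that the usual injectivity assumptions exclude none of them. We then prove that the mean squared error $R$ of every such limit satisfies $R(V-R)\ge VR_*$. Here $R_*$ is the Bayes risk and $V$ is the error in predicting the anchor from the other measurements. The bound is sharp. In the Gaussian one-factor model it says that no solution beats both the anchor and its regression on the other measurements. The bound carries over to the kernel-based estimator of Zheng et al. (2025), whatever network is trained. Finally, the local minimax risk over *all* estimators under their assumptions is exactly $V/4$ at every sample size. A simple average achieves it, while solutions of the conditional independence criterion lose a factor of at least two.

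## 1 Introduction

Many applications of latent variable models need the latent value of each unit, such as a student's ability or a country's true growth rate. Zheng et al. (2025) address this need for nonlinear models with general noise. They adopt the assumptions of Hu and Schennach (2008) and use an estimator, GEEN, that originates in Hu et al. (2022). It trains a network so that the measurements become independent given its output, while one measurement remains unbiased for that output. They apply it to combine official GDP with night lights and search data. Their theorems compare models with identical observed laws, and leave open how accurate the estimated values can be.

For linear models, this question belongs to the theory of factor indeterminacy (Guttman, 1955; Krijnen, 2002; Peeters, 2026) and of covariance-preserving prediction (ten Berge et al., 1999). That theory holds the loadings fixed. Related work prices the requirement that an estimate have the true latent distribution. For example, a posterior draw has twice the Bayes risk (Blau and Michaeli, 2018; Freirich et al., 2021). Neither setting covers approximate solutions of a nonparametric criterion, whose limits may have a different latent law and different measurement errors.

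Less is known in the nonparametric case. Hu (2022) studies uniqueness of latent values in finite populations. Hu et al. (2022) prove consistency under hypotheses on the correlation between the estimation error and the truth. On the negative side, injectivity is known to be untestable in instrumental variable models (Canay et al., 2013; see also Freyberger, 2017). These works give no risk bound for factor scores.

We give sharp bounds. We first compute the closure of the model class of Zheng et al. and show that it is also the set of limits of approximate GEEN solutions (Theorem 1). We then bound the risk on that set (Theorem 2) and determine when the anchor can be improved at all (Theorem 3). The bound holds for the empirical kernel objective, uniformly over training procedures (Theorem 4). Lastly, we find the exact local minimax risk of arbitrary estimators (Theorem 5). It does not vanish as the number of measurements grows. None of our proofs uses an identification theorem.

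## 2 Preliminary

We observe $X=(X_1,\dots,X_m)$ with $m\ge3$. Each $X_j$ and the latent variable $Z$ take values in $\mathbb R^n$. We call $X_1$ the *anchor* and write $Y=(X_2,\dots,X_m)$. Throughout, the observed law $P$ has a Lebesgue density and $\mathbb E|X_1|^2<\infty$. A *model* is a law of $(X,Z)$ satisfying two assumptions.

**Assumption 1.** $X_1,\dots,X_m$ are independent given $Z$.

**Assumption 2.** $\mathbb E[X_1\mid Z]=Z$.

A model is *regular* if it also satisfies the following, where $(L_{A|B}g)(x)=\int p_{A|B}(x|u)g(u)\,du$.

**Assumption 3.** (i) The joint density and all marginal and conditional densities are bounded. (ii) $L_{X_1|Z}$ and $L_{X_2|X_1}$ are injective on bounded integrable functions on the supports of $Z$ and $X_1$. (iii) Distinct values of $Z$ give distinct conditional laws of $X_3$.

Regular models satisfy all five assumptions of Zheng et al., with the mean as normalizing functional. Like them, we allow a general dominating measure for $Z$. It is Lebesgue measure in all our constructions except Proposition 1.

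A *score* $\hat Z$ is a square-integrable function of $X$ and an independent random seed. Its risk is $R(\hat Z)=\mathbb E|\hat Z-Z|^2$. The population form of GEEN minimizes

$$D(\hat Z)=\mathbb E\,\mathrm{KL}\Big(P_{X|\hat Z}\,\Big\|\,\prod_jP_{X_j|\hat Z}\Big)\quad\text{subject to}\quad\mathbb E[X_1\mid\hat Z]=\hat Z.\tag{1}$$

**Technical Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random vectors. Define

$$T=\mathbb E[X_1\mid Y],\qquad C=\tfrac12(X_1+T),\qquad V=\|X_1-T\|^2>0.$$

These depend only on $P$. Given a model, also define

$$S=\mathbb E[Z\mid X],\qquad R_*=R(S),\qquad a=R(X_1),\qquad b=R(T).$$

Since $T=\mathbb E[Z\mid Y]$, the number $b$ is the smallest risk available without the anchor.

## 3 Identifiability Theory

Training produces approximate solutions of (1), and a finite sample determines $P$ only approximately. We therefore describe the limits of both approximations (Section 3.1) and then study their risk (Section 3.2).

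### 3.1 Limits of Distributions

**Definition 1.** A random vector $Z'$, defined jointly with $X$, is *calibrated* if $\mathbb E[X_1\mid Z',Y]=Z'$.

The true $Z$ is calibrated, and so are $X_1$ and $T$. Mixtures of calibrated laws are calibrated.

**Theorem 1.** *Let $Q$ be a law of $(X,Z')$ with $X$-marginal $P$. The following are equivalent.*

*i. $Z'$ is calibrated.*

*ii. $Q$ is a weak limit of regular models whose observed laws $P_k$ satisfy*
$$d(P_k,P):=\int(1+|x_1|^2)\,d|P_k-P|\to0.$$

*If $\mathrm{KL}(P\|\prod_jP_{X_j})<\infty$, they are also equivalent to:*

*iii. $Q$ is a weak limit of laws of $(X,\hat Z_k)$, for scores with $\mathbb E[X_1\mid\hat Z_k]=\hat Z_k$ and $D(\hat Z_k)\to0$.*

*The scores in iii can be chosen deterministic and finite-valued. Along any sequence as in iii, and in any model with observed law $P$, the risks converge to the risk of a score with law $Q$.*

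Appendix B.1 gives the proof. Neither injectivity nor independence within $Y$ survives as a restriction in the limit. The reason is that arbitrarily small changes in a score can record an arbitrarily fine description of $Y$.

Every sequence of scores satisfying the constraint in (1) is tight. Under the finiteness condition, the limiting risks of approximate solutions are therefore *exactly* the risks of calibrated scores.

### 3.2 Accuracy of Latent Values

All calibrated variables lie on one sphere in $L^2$, and that sphere is observable.

**Lemma 1.** *If $Z'$ is calibrated and $t=t(Y)$ is square integrable, then*
$$\langle X_1-Z',Z'-t\rangle=0,\qquad\big\|Z'-\tfrac12(X_1+t)\big\|^2=\tfrac14\|X_1-t\|^2.$$
*In particular, $\|Z'-C\|^2=V/4$, and $a+b=V$ in every model.*

This is the geometry of the hypercircle method of Prager and Synge (1947). Here the truth and the score lie on the same sphere, while the Bayes estimator lies inside it.

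**Theorem 2.** *In every model, the risk $R$ of every calibrated score satisfies*
$$R(V-R)\ge VR_*.$$
*Equivalently, $R\in[R_-,R_+]$, where $R_\pm=\frac V2\big(1\pm\sqrt{1-4R_*/V}\big)$.*

*Conversely, let $a,b>0$ and $0<R_*\le ab/(a+b)$. There is a regular model with these values, with $n=1$ and $m=3$, in which every point of $[R_-,R_+]$ is a limiting risk of deterministic approximate solutions of (1).*

Both statements are proved in Appendix B.2. Taking $\hat Z=X_1$ shows that $R_*\le ab/(a+b)$ always holds, so the converse covers every positive triple that can occur. The inequality also reads $R\ge R_*+R^2/V$. Thus a calibrated score is never Bayes optimal when $R_*>0$.

**Corollary 1.** *Let $n=1$ and suppose $S=T+w(X_1-T)$ for a constant $w$, as in every jointly Gaussian model. Each calibrated score satisfies*
$$R(\hat Z)=\lambda a+(1-\lambda)b\ \ge\ \min(a,b),\qquad\text{where }\lambda=\|\hat Z-T\|^2/V\in[0,1].$$
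*If $T$ is not constant, then also $\operatorname{corr}(\hat Z,Z)\le\max\{\operatorname{corr}(X_1,Z),\operatorname{corr}(T,Z)\}$.*

However nonlinear the score is, its risk equals that of tossing a biased coin to choose between $X_1$ and $T$. The next theorem shows how far this failure to combine sources extends beyond Gaussian models.

**Theorem 3.** *Let $n=1$ and consider any model.*

*i. Let $X_1'$ be an independent copy of $X_1$ given $Y$. A calibrated score with risk below $a$ exists if and only if, with positive probability,*
$$\frac{S(X_1,Y)-S(X_1',Y)}{X_1-X_1'}<\frac12.$$

*ii. If $X_1-Z\sim\mathcal N(0,a)$ is independent of $Z$ and $a>0$, this condition is equivalent to $\mathbb P\big(\operatorname{Var}(Z\mid X)<a/2\big)>0$.*

*iii. Suppose $P$ has a positive density on $\mathbb R^m$. If $G$ is continuous and nondecreasing in $x_1$, and $G(X)$ is calibrated, then $G(X)=X_1$ almost surely or $G(X)=T$ almost surely.*

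See Appendices B.3 and B.4 for the proofs. Part i reduces the risk, for each value of $Y$, to the disclosure problem of Rayo and Segal (2010) and the transport problem of Kramkov and Xu (2022). We use their idea of pooling pairs. Part iii says that a continuous monotone solution either copies the anchor or ignores it.

## 4 Estimation

We now turn to samples. Let $(X^{(i)},Z^{(i)})$, $i\le N$, be independent draws from a model. A *procedure* maps the observed $X^{(i)}$ and an independent seed to outputs $\hat z_1,\dots,\hat z_N$. Its error is $\hat R=N^{-1}\sum_i|\hat z_i-Z^{(i)}|^2$.

### 4.1 Divergence-based Estimator

GEEN evaluates (1) under a Gaussian kernel density estimate. This estimate is the law $\hat P$ of

$$\tilde X_j=X_j^{(I)}+h_j\xi_j,\qquad\tilde Z=\hat z_I+h_*\xi_*,$$

where $I$ is uniform on $\{1,\dots,N\}$ and the $\xi$'s are independent standard normal vectors. Let $\hat D$ be the divergence in (1) under $\hat P$. Let $\hat\nu$ be the $L^2(\hat P)$ norm of $\hat{\mathbb E}[\tilde X_1\mid\tilde Z]-\tilde Z$, which measures violation of the constraint. Both are computable from the data and the outputs.

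**Theorem 4.** *Fix a model with $\kappa=(\mathbb E|X_1|^4)^{1/2}<\infty$, and bandwidths $h_1,\dots,h_m$ that tend to zero in probability. The procedure may choose $h_*$. For every $\gamma>0$, the inequality*
$$\hat R\ \ge\ R_--nh_*^2-2\kappa\sqrt{\hat D}-\sqrt V\,\hat\nu-\gamma$$
*holds with probability tending to one as $N\to\infty$, uniformly over all procedures.*

The proof, in Appendix B.5, needs no bound on the size of the network. In the Gaussian model, any gain over both sources must come from residual loss, a violated constraint, or a bandwidth that does not vanish.

The theorem concerns the constrained program stated by Zheng et al. The implementation in Hu et al. (2022) only penalizes a difference of unconditional means, so its $\hat\nu$ need not be small.

### 4.2 Arbitrary Estimators

A different estimator might use the same assumptions better. We determine by how much. Let $\mathcal M_\varepsilon(P)$ be the set of regular models whose observed law is within $d$-distance $\varepsilon$ of $P$. For a function $f$ of $X$, put $\|\hat z-f\|_P^2=N^{-1}\sum_i\mathbb E_P|\hat z_i-f(X^{(i)})|^2$.

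**Theorem 5.** *For every $P$, $N$, $\varepsilon>0$ and every procedure,*
$$\sup_{\mathcal M_\varepsilon(P)}\mathbb E\hat R\ \ge\ \max\big\{\|\hat z-X_1\|_P^2,\ \|\hat z-T\|_P^2\big\}\ \ge\ \frac V4+\|\hat z-C\|_P^2.\tag{2}$$
*Moreover, uniformly in $N$,*
$$\lim_{\varepsilon\to0}\ \inf_{\text{procedures}}\ \sup_{\mathcal M_\varepsilon(P)}\mathbb E\hat R=\frac V4.$$
*The value is approached by $\hat z_i=\frac12\big(X_1^{(i)}+t(Y^{(i)})\big)$, with $t$ a truncation of $T$. Any score calibrated under $P$ has worst-case risk at least $V/2$.*

Appendix B.6 contains the proof. Since $V\ge a$, adding measurements never brings the minimax risk below $a/4$, even when $R_*$ tends to zero.

The optimal rule is also practical. If $t$ is fitted on the other observations, Lemma 1 shows that the risk is exactly one quarter of the error of $t$ in predicting $X_1$, in every model. It can therefore be cross-validated without observing $Z$.

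One might suspect that the lower bound relies on exotic noise. At Gaussian laws, additive Gaussian noise suffices.

**Proposition 1.** *Let $n=1$, let $P=\mathcal N(0,\Sigma)$ have density $p$, and fix $a'\in(0,V)$. There are $c,c'>0$ such that, for all small $\ell>0$, there is a regular model*
$$X_1=Z+\epsilon_1,\qquad X_j=f_j(Z)+\epsilon_j\quad(j\ge2),$$
*with countably valued $Z$, independent Gaussian errors and $\operatorname{Var}\epsilon_1=a'$, whose observed density obeys*
$$\sup_x|p_\ell(x)/p(x)-1|\le c'e^{-c/\ell^2}.$$
*Inequality (2) still holds when the supremum is restricted to these models, over all $a'$ and $\ell$.*

The construction is in Appendix B.7. The parameter $\ell$ is a lattice spacing, and a spacing of order $(\log N)^{-1/2}$ already makes the two laws indistinguishable from $N$ samples.

## 5 Examples

### 5.1 Gaussian Measurements

Let $Z\sim\mathcal N(0,\sigma^2)$ and $X_j=Z+\epsilon_j$, with independent Gaussian errors. For $a=1$ and $b=2$, our results give the following values.

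| Rule | Risk in this model | Lower bound on local worst-case risk |
|---|---|---|
| Bayes estimator $S$ | $2/3$ | $4/3$ |
| Average $C$ | $3/4$ | $3/4$ |
| Anchor $X_1$ | $1$ | $3$ |
| Any calibrated score | between $1$ and $2$ | $3/2$ |

**The bandwidth term.** Now take $a=b$, so that $R_-=a=2R_*$. Let $\xi$ be an independent standard normal variable and let $h_*^2\le R_*$. Smoothing the score $S+\sqrt{R_*-h_*^2}\,\xi$ at bandwidth $h_*$ produces a posterior draw. The population loss and constraint violation are then zero, and the score has risk $R_--h_*^2$. So the bandwidth term in Theorem 4 is exact at the population level.

**The loss term.** In the same model, put $c_\tau=\sigma^2/(\sigma^2-\tau)$. The score $c_\tau(S+\sqrt{R_*-\tau}\,\xi)$ satisfies the constraint in (1) and has risk $a-(c_\tau-1)(\sigma^2-a)$, where $\sigma^2>a$. Its loss is smooth and nonnegative for $\tau$ near zero, and vanishes at zero. It is therefore $O(\tau^2)$, while the gain is of order $\tau$. At the population level, the square root of the loss cannot be replaced by a higher power.

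### 5.2 Refining Official GDP Measurements

Let $X_1$ be official growth, and suppose the model is Gaussian. If the official figure is more accurate than the best prediction from the alternative data, then $a<b$. By Corollary 1, every calibrated score other than the official figure is then strictly less accurate than it. We make no claim about which countries satisfy this condition.

There is no conflict with the gains over $X_1$ in the simulations of Zheng et al. In their baseline design $|X_4|$ determines $Z$, so $b=0$ and $T$ already equals $Z$.

## 6 Conclusion

In the limit, conditional independence and an unbiased anchor impose one martingale condition. This yields a sharp bound on the accuracy of nonparametric factor scores, and the exact minimax risk $V/4$ for all estimators.

Our results concern mean normalization and do not cover the autoencoder of Zheng et al. The least favorable models have no uniform smoothness in $z$ and no uniform bound on the inverse operators. By Theorem 5, any guarantee below $V/4$ must add restrictions, for example of this quantitative kind.

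## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $X_1$, $Y$ | Anchor and remaining measurements |
| $T$, $V$ | Regression of $X_1$ on $Y$, and its mean squared residual |
| $C$ | Average of $X_1$ and $T$ |
| $S$, $R_*$ | Bayes estimator and its risk |
| $a$, $b$ | Risks of $X_1$ and $T$ |
| $R_-$, $R_+$ | Roots of $R(V-R)=VR_*$ |

## B Proofs

### B.1 Proof of Theorem 1

**Necessity of calibration.** Every model satisfies $\mathbb E[(X_1-Z)f(Z,Y)]=0$ for bounded continuous $f$, and $\mathbb E|Z|^2\le\mathbb E|X_1|^2$. The identity therefore passes to weak limits along which $\mathbb E|X_1|^2$ is bounded. Hence ii implies i.

Under iii, replace the conditional law of $X$ given $\hat Z_k$ by the product of its marginals. The result is a model with the same law of $X_1$. By Pinsker's inequality it has the same weak limit. Hence iii implies i.

Now assume i. Let $[x]_k$ round each coordinate down to a multiple of $2^{-k}$ and clip it to $[-k,k]$. These maps have finite range, generate increasing $\sigma$-fields, and converge to the identity. We ignore cells of probability zero.

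**Step 1: finitely many distinct means.** Let $W^0=([Z']_k,[Y]_k)$ and $z_w=\mathbb E[X_1\mid W^0=w]$. By martingale convergence,
$$z_{W^0}\to\mathbb E[X_1\mid Z',Y]=Z'\quad\text{in }L^2.$$

Given $W^0=w$, the anchor has a density. Let $f_w(X_1)$ be the sign of its first coordinate minus the conditional median of that coordinate. Then $f_w$ has conditional mean zero, and $v_w=\mathbb E[X_1f_w(X_1)\mid W^0=w]\ne0$.

On $\{W^0=w\}$, draw a sign $\sigma$ with $\mathbb E[\sigma\mid X,Z']=\tau_wf_w(X_1)$, where $0<\tau_w<1$. Then
$$\mathbb E[X_1\mid W^0=w,\sigma]=z_w+\sigma\tau_wv_w.$$
Choose the $\tau_w$ successively so that these finitely many vectors are distinct and $\tau_w|v_w|\le1/k$. Put $\Lambda=([Z']_k,\sigma)$. Then $M_k=\mathbb E[X_1\mid\Lambda,[Y]_k]$ determines $(\Lambda,[Y]_k)$, and $M_k\to Z'$ in $L^2$.

**Step 2: removing the randomness.** We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Let $\mu$ be an atomless probability measure, and let $(\varphi_\lambda)$ be finitely many nonnegative measurable functions with sum one. For any finite list of integrable functions, there is a measurable partition $(A_\lambda)$ such that $\int_{A_\lambda}f\,d\mu=\int\varphi_\lambda f\,d\mu$ for every $\lambda$ and every $f$ in the list.

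For each value $y$ of $[Y]_k$, apply it to the law of $X_1$ given $[Y]_k=y$, with
$$\varphi_\lambda(x)=\mathbb P(\Lambda=\lambda\mid X_1=x,[Y]_k=y).$$
The list consists of the coordinates of $x$ and the indicators of the cells of $[x]_k$. Call the partition $(A_{\lambda,y})$. Set $W=(\lambda,y)$ when $X_1\in A_{\lambda,y}$ and $[Y]_k=y$, and let $G_k(X)=\mathbb E[X_1\mid W]$.

Cell probabilities and conditional means are preserved. Thus $G_k$ determines $W$, we have $\mathbb E[X_1\mid G_k]=G_k$, and $([X]_k,G_k)$ has the law of $([X]_k,M_k)$. Consequently $(X,G_k)$ converges weakly to $Q$.

**Step 3: conditional independence.** Let $\Pi=\prod_jP_{X_j}$. Since $P$ has a density, $L=dP/d\Pi$ exists. Define
$$L_k=\mathbb E_\Pi[L\mid X_1,[Y]_k],\qquad P_k^\circ=L_k\Pi.$$
The laws $P_k^\circ$ and $P$ agree on $(X_1,[Y]_k)$, and $W$ is a function of this pair. Each event $\{W=w\}$ is a product set on which $L_k$ depends only on $x_1$. So $P_k^\circ$ is a product measure given $W$, and $(X,G_k)$ is a model under $P_k^\circ$.

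Martingale convergence gives $L_k\to L$ almost surely and in $L^1(\Pi)$. Thus $P_k^\circ\to P$ in total variation, and these models converge weakly to $Q$. The law of $X_1$ is fixed, so uniform integrability gives $d(P_k^\circ,P)\to0$.

Among product measures, the product of the marginals minimizes the divergence in (1). Therefore, if $\mathbb E_\Pi[L\log L]<\infty$,
$$D(G_k)\le\mathrm{KL}(P\|P_k^\circ)=\mathbb E_\Pi[L\log L]-\mathbb E_\Pi[L_k\log L_k]\to0,$$
by Jensen's inequality and Fatou's lemma. This proves iii.

**Step 4: regularity.** To prove ii, it suffices to approximate each finite model from Step 3 by regular models and take a diagonal sequence. Let that model have class weights $\pi_w$ and conditional densities $q_{j,w}$.

Truncate and renormalize the $q_{j,w}$ so that they are bounded and compactly supported. Let $z_w$ now be the mean of the new $q_{1,w}$. This changes the observed law arbitrarily little in $d$, and the joint law arbitrarily little in the weak topology.

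Choose a closed cube $B$ containing all these supports in its interior. Let $r_\theta(x)\propto e^{\theta\cdot x}$ be a probability density on $B$, with mean $u(\theta)$. The map $u$ is the gradient of a function with positive definite Hessian, so it is a diffeomorphism onto its image.

Choose disjoint closed balls $\Theta_w\subset\mathbb R^n$. Draw $w\sim\pi$ and then $\theta$ uniformly from $\Theta_w$. Set
$$Z=(1-\eta)z_w+\eta u(\theta),$$
and draw the $X_j$ independently from the densities $(1-\eta)q_{j,w}+\eta r_\theta$.

For small $\eta>0$, the value of $Z$ determines $(w,\theta)$. Classes with different $z_w$ are separated because $u$ is bounded, and those with equal $z_w$ because $u$ is injective. Assumptions 1 and 2 follow. The joint density is bounded above and away from zero on its compact product support, which gives Assumption 3(i).

Let $O$ be the nonempty open subset of the interior of $B$ outside all the supports. On $O$, each conditional density equals $\eta r_\theta$. This determines $\theta$ and hence $Z$, giving Assumption 3(iii).

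Suppose $L_{X_j|Z}g=0$. Then $\int g(z)r_{\theta(z)}(x)\,dz=0$ on $O$. This is the Laplace transform of a compactly supported signed measure in $\theta$. It is entire, so the measure is zero. Since $\theta(z)$ is injective, $g=0$.

Next suppose $L_{X_2|X_1}g=0$. Since $L_{X_2|X_1}=L_{X_2|Z}L_{Z|X_1}$, the bounded function $F=g/p_{X_1}$ satisfies
$$(1-\eta)\int q_{1,w}F+\eta\int r_\theta F=0\quad\text{for almost every }\theta\in\Theta_w.\tag{3}$$
Fix $w$. Then $\int r_\theta F$ equals a constant $c$ on $\Theta_w$. The Laplace transform of $(F-c)1_B$ vanishes there, so $F=c$ almost everywhere. Equation (3) forces $c=0$. This proves Assumption 3(ii). Letting $\eta\to0$ completes the approximation.

**Convergence of risks.** For any score, $R(\hat Z)=R_*+\|\hat Z-S\|^2$. In iii the scores are conditional expectations of $X_1$, so the variables $|\hat Z_k|^2$ are uniformly integrable. Hence $\|\hat Z_k-f(X)\|\to\|Z'-f(X)\|$ for bounded continuous $f$. Approximating $S$ by such functions in $L^2(P)$ finishes the proof. ∎

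### B.2 Proofs of Lemma 1 and Theorem 2

The residual $X_1-Z'$ is orthogonal to every square-integrable function of $(Z',Y)$. This is the first identity of Lemma 1. The second follows from
$$\big|z-\tfrac12(x+t)\big|^2=\tfrac14|x-t|^2-(x-z)\cdot(z-t).\tag{4}$$
Taking $Z'=Z$ and $t=T$ in the first identity gives $V=a+b$.

**The bound.** Since $Z-S$ is orthogonal to every score, Lemma 1 gives $\|S-C\|^2=V/4-R_*$. For a calibrated score it also gives
$$R=\|\hat Z-C\|^2+\|Z-C\|^2-2\langle\hat Z-C,Z-C\rangle=\frac V2-2\langle\hat Z-C,S-C\rangle.\tag{5}$$
By Cauchy–Schwarz, $(R-V/2)^2\le V(V/4-R_*)$. This is the stated inequality.

**Sharpness.** Put $V=a+b$, and choose $w\in[\frac12,1)$ with $w(1-w)=R_*/V$. Let
$$b_1=a(1-w)/w,\qquad b_2=aw/(1-w).$$
The condition $R_*\le ab/V$ means $b/V\in[1-w,w]$, so $b\in[b_1,b_2]$. Choose a random $J\in\{1,2\}$ with $\mathbb Eb_J=b$.

Independently of $J$, let $Z\sim\mathcal N(0,4b_2)$ and let $\xi_1,\xi_2,\xi_3$ be standard normal, all independent. Define
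$$X_1=Z+\sqrt a\,\xi_1,\qquad X_2=Z+2\sqrt{b_2}\,\xi_2,\qquad X_3=\iota(J,Z+s_J\xi_3).$$
Here $s_J^{-2}=b_J^{-1}-(2b_2)^{-1}>0$, and $\iota:\{1,2\}\times\mathbb R\to\mathbb R$ is a measure-preserving bijection that interleaves unit intervals.

Up to $\iota$, all marginal and conditional densities are mixtures of at most two nondegenerate Gaussian densities with fixed covariances. They are therefore bounded. Both operators in Assumption 3(ii) are Gaussian convolutions up to a dilation, and the law of $X_3$ separates values of $Z$. So the model is regular. Also $\mathrm{KL}(P\|\prod_jP_{X_j})\le\sum_jI(X_j;Z)<\infty$.

The variable $J$ is a function of $Y$. Given $Y$, the law of $Z$ is $\mathcal N(T,b_J)$. With $\chi=2J-3\in\{-1,1\}$, Gaussian conditioning gives
$$S-C=\chi\,(w-\tfrac12)(X_1-T).$$
Thus $R(T)=b$, and the Bayes risk is $V/4-(w-\frac12)^2V=R_*$, as required.

The two scores $C\pm\frac12\chi(X_1-T)$ select $X_1$ or $T$ according to $Y$, so they are calibrated. By (5), their risks are $(1-w)V=R_-$ and $wV=R_+$. Mixtures give all intermediate values, and Theorem 1 supplies the deterministic approximations. ∎

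### B.3 Proof of Corollary 1

Lemma 1 gives $\|X_1-\hat Z\|^2=(1-\lambda)V$ and $\langle\hat Z-T,X_1-T\rangle=\lambda V$. It also gives
$$wV=\langle S-T,X_1-T\rangle=\langle Z-T,X_1-T\rangle=b.$$
Hence $\langle\hat Z-T,Z-T\rangle=\langle\hat Z-T,S-T\rangle=\lambda b$, and
$$R=\lambda V-2\lambda b+b=\lambda a+(1-\lambda)b.$$

Both $\hat Z-T$ and $Z-T$ have mean zero given $Y$. Therefore
$$\operatorname{corr}(\hat Z,Z)^2=\frac{(\operatorname{Var}T+\lambda b)^2}{\operatorname{Var}Z\,(\operatorname{Var}T+\lambda V)}.$$
This is convex in $\lambda$. Its values at $0$ and $1$ are the squared correlations of $Z$ with $T$ and $X_1$, and both correlations are positive. ∎

### B.4 Proof of Theorem 3

**Part i.** Put $\psi=2S-X_1$, a function of $(X_1,Y)$. For a calibrated score, let $e=X_1-\hat Z$. Then $\|e\|^2=\langle e,X_1\rangle$, so
$$R=a-2\langle e,X_1-S\rangle+\|e\|^2=a+\langle e,\psi\rangle.\tag{6}$$
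Let $\Delta=(X_1-X_1')\big(\psi(X_1,Y)-\psi(X_1',Y)\big)$. The condition in the theorem is $\mathbb P(\Delta<0)>0$.

Suppose it holds. Generate $X_1'$ from $Y$ and the seed. Set $\hat Z=(X_1+X_1')/2$ if $\Delta<0$, and $\hat Z=X_1$ otherwise. Exchanging the two copies shows that $\mathbb E[ef(\hat Z,Y)]=0$ for bounded $f$, so the score is calibrated. The same exchange in (6) gives $R=a+\frac14\mathbb E[\Delta1_{\Delta<0}]<a$.

Suppose instead that $\Delta\ge0$ almost surely. For almost every $y$, any two points $(x,v)$ and $(x',v')$ in the support of $(X_1,\psi)$ given $Y=y$ satisfy $(x-x')(v-v')\ge0$. Otherwise small neighborhoods of them would give $\Delta<0$ with positive conditional probability.

Given a calibrated score, let $X_1''$ be an independent copy of $X_1$ given $(\hat Z,Y)$. Then
$$\langle e,\psi\rangle=\tfrac12\mathbb E\big[(X_1-X_1'')(\psi(X_1,Y)-\psi(X_1'',Y))\big]\ge0,$$
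because both points lie in that support almost surely. By (6), $R\ge a$.

**Part ii.** Differentiating Bayes' formula gives $\partial_xS(x,y)=\operatorname{Var}(Z\mid X_1=x,Y=y)/a$, which is continuous in $x$. Given $Y$, the anchor has a positive density. So the difference quotient falls below $1/2$ with positive probability exactly when this derivative does.

**Part iii.** For almost every $y$, the law $\mu_y$ of $X_1$ given $Y=y$ has a positive density, and $g=G(\cdot,y)$ satisfies $\mathbb E_{\mu_y}[X_1\mid g(X_1)]=g(X_1)$.

The level set $I(x)$ of $g$ through $x$ is a closed interval. Calibration gives $g(x)\in I(x)$ for almost every $x$. On a level interval of positive length, $g$ equals the conditional mean, which is an interior point.

If such an interval had a finite right endpoint $\beta$, then $g(\beta)<\beta$. But $g(x)>\beta$ for almost every $x>\beta$, which contradicts continuity. Left endpoints are excluded in the same way. Thus either $g$ is constant, or all level sets are points and $g$ is the identity.

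The sets of $y$ for which $G(\cdot,y)$ is constant, or is the identity, are closed and disjoint. Their union is dense, so it is $\mathbb R^{m-1}$. By connectedness, one of them is empty. In the constant case, calibration gives $G(X)=T$. ∎

### B.5 Proof of Theorem 4

We may assume $2\kappa\sqrt{\hat D}\le V$ and $\hat\nu\le\sqrt V$, since otherwise the claimed bound is negative. Put $S_i=S(X^{(i)})$ and $u^2=N^{-1}\sum_i|\hat z_i-S_i|^2$. All $o_P(1)$ terms below are uniform over procedures.

**Step 1: reduction to $u$.** Given the observations and the seed, the vectors $Z^{(i)}-S_i$ are independent and centered. Let $v_i$ be their conditional second moments. The cross term $N^{-1}\sum_i(\hat z_i-S_i)\cdot(S_i-Z^{(i)})$ has conditional variance at most $u^2\max_iv_i/N$.

The $v_i$ are identically distributed and integrable, so $\max_iv_i/N\to0$ in probability. Chebyshev's inequality and the law of large numbers give
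$$\hat R=R_*+u^2+u\,o_P(1)+o_P(1)\ \ge\ R_*+\min(u^2,V)-o_P(1).\tag{7}$$

**Step 2: an approximate sphere.** Work in $L^2$ of $(I,\xi)$, with the data fixed. Take a bounded Lipschitz function $t$ and write
$$\tilde t=t(\tilde Y),\qquad\tilde C=\tfrac12(\tilde X_1+\tilde t),\qquad M=\hat{\mathbb E}[\tilde X_1\mid\tilde Z].$$
Define
$$\alpha_1=\tfrac12\|\tilde X_1-\tilde t\|,\qquad\alpha_2=\|\tilde X_1\|_4\|\tilde t\|_4,\qquad\alpha_3=\|S_I-\tilde C\|.$$

Let $\hat p$ be the density of $\hat P$, and let $q=\hat p_{\tilde Z}\,\hat p_{\tilde X_1|\tilde Z}\,\hat p_{\tilde Y|\tilde Z}$. The Hellinger bound and the chain rule give
$$\int(\sqrt{\hat p}-\sqrt q)^2\le\mathrm{KL}(\hat p\|q)\le\hat D.$$
The function $f=\tilde X_1\cdot\tilde t$ has $L^2$ norm at most $\alpha_2$ under both $\hat p$ and $q$, because $\tilde X_1$ and $\tilde Y$ keep their marginal laws. By Cauchy–Schwarz,
$$|\langle\tilde X_1-M,M-\tilde t\rangle|=\Big|\int f(\hat p-q)\Big|\le\beta:=2\alpha_2\sqrt{\hat D}.$$
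Identity (4) now gives $\|M-\tilde C\|\ge r:=(\alpha_1^2-\beta)_+^{1/2}$. Since $\|\tilde Z-M\|=\hat\nu$, the triangle inequality yields
$$u^2+nh_*^2=\|\tilde Z-S_I\|^2\ge(r-\hat\nu-\alpha_3)_+^2\ge(\alpha_1-\alpha_3)_+^2-\beta-2\alpha_1\hat\nu.\tag{8}$$
For the last step, $x^2-(x-\alpha_3)_+^2$ is nondecreasing on $[0,\infty)$, so replacing $\alpha_1$ by $r$ costs at most $\alpha_1^2-r^2\le\beta$. Subtracting $\hat\nu$ costs at most $2\alpha_1\hat\nu$.

**Step 3: the limit.** The $\alpha$'s do not depend on the procedure. Since $t$ is Lipschitz and $h_j\to0$, they converge in probability to their population values.

Choose $t$ close to $T$ in $L^4$. Those values are then arbitrarily close to $\sqrt V/2$, to $\|X_1\|_4\|T\|_4\le\kappa$, and to $\sqrt{V/4-R_*}$, respectively. Finally,
$$\big(\sqrt V/2-\sqrt{V/4-R_*}\big)^2=R_--R_*\le V.$$
As $\hat D$ and $\hat\nu$ are bounded, (7) and (8) prove the theorem. ∎

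### B.6 Proof of Theorem 5

Let $Q$ be a calibrated law with $X$-marginal $P$, and take regular models $Q_k$ as in Theorem 1(ii). They eventually lie in $\mathcal M_\varepsilon(P)$. Take the seed to be uniform on $[0,1]$.

By the theorems of Lusin and Tietze, $\hat z_i$ agrees with a continuous function of the data and the seed outside a set of arbitrarily small probability under $P$. The set is also small under $P_k$ for large $k$, since $P_k^N\to P^N$ in total variation. Weak convergence then gives, for every $K$,
$$\mathbb E_{Q_k}\min(|\hat z_i-Z^{(i)}|^2,K)\to\mathbb E_Q\min(|\hat z_i-Z'^{(i)}|^2,K).$$
Letting $K\to\infty$,
$$\sup_{\mathcal M_\varepsilon(P)}\mathbb E\hat R\ \ge\ \frac1N\sum_i\mathbb E_Q|\hat z_i-Z'^{(i)}|^2.\tag{9}$$

The choices $Z'=X_1$ and $Z'=T$ give the first inequality in (2). Averaging the two and using the parallelogram law gives the second. For a calibrated score, $\|\hat z-C\|_P^2=V/4$ by Lemma 1, so its worst-case risk is at least $V/2$.

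For the upper bound, let $t$ be bounded. By Lemma 1, the risk of $\frac12(X_1+t(Y))$ in a model of $\mathcal M_\varepsilon(P)$ with observed law $P'$ is
$$\tfrac14\mathbb E_{P'}|X_1-t(Y)|^2\le\tfrac14\big(V+\mathbb E_P|T-t(Y)|^2\big)+\tfrac12(1+\|t\|_\infty^2)\,\varepsilon.$$
This does not depend on $N$. Let $\varepsilon\to0$, and then let $t\to T$ in $L^2(P)$. ∎

### B.7 Proof of Proposition 1

We start from a linear model with $m$ factors, for which the range of the error variance is classical (Guttman, 1956). We then hide all the factors in one scalar.

Since $V=1/(\Sigma^{-1})_{11}$ and $a'<V$, the matrix $\Sigma-a'e_1e_1^\top$ is positive definite. For small $s>0$, so is $\Sigma-\Psi$, where $\Psi=\operatorname{diag}(a',s,\dots,s)$. Write $\Sigma-\Psi=AA^\top$. Multiplying $A$ on the right by a Haar orthogonal matrix makes each row uniform on a sphere. We may therefore assume that the entries of each row are linearly independent over $\mathbb Q$.

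Let $W$ take values in $\ell\mathbb Z^m$ with probabilities proportional to $e^{-|w|^2/2}$. Put
$$X=AW+\epsilon,\qquad Z=(AW)_1,$$
where $\epsilon\sim\mathcal N(0,\Psi)$ is independent of $W$. Each coordinate of $AW$ determines $W$. Thus $(AW)_j=f_j(Z)$ for injective functions $f_j$, and the values of $Z$ are dense in $\mathbb R$.

**The observed density.** We use the standard smoothing estimate for lattice Gaussians (Micciancio and Regev, 2007). Let $\phi_\Gamma$ be the centered Gaussian density with covariance $\Gamma$. Poisson summation gives, for every $\mu$,
$$\Big|\ell^m\sum_{w\in\ell\mathbb Z^m}\phi_\Gamma(w-\mu)-1\Big|\le\sum_{k\in\mathbb Z^m\setminus\{0\}}e^{-2\pi^2k^\top\Gamma k/\ell^2}.$$
By Bayes' formula, $\phi_I(w)\phi_\Psi(x-Aw)=p(x)\phi_\Gamma(w-\mu(x))$, where $\Gamma=(I+A^\top\Psi^{-1}A)^{-1}$ and $\mu(x)=\Gamma A^\top\Psi^{-1}x$. Hence
$$\frac{p_\ell(x)}{p(x)}=\frac{\sum_w\phi_\Gamma(w-\mu(x))}{\sum_w\phi_I(w)}=1+O(e^{-c/\ell^2}),$$
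uniformly in $x$.

**Regularity.** Use counting measure for $Z$. Conditional probabilities are at most one, and conditional densities of measurements are mixtures of translates of fixed Gaussian densities. This gives Assumption 3(i). Injectivity of the $f_j$ and of Gaussian convolution gives Assumption 3(iii) and the injectivity of each $L_{X_j|Z}$.

If $L_{X_2|X_1}g=0$, it follows that $L_{Z|X_1}g=0$. That is,
$$\int e^{xz/a'}\,e^{-x^2/(2a')}\frac{g(x)}{p_{\ell,X_1}(x)}\,dx=0$$
for a dense set of $z$. For small $\ell$ we have $p_{\ell,X_1}\ge\frac12\phi_{\Sigma_{11}}$. Since $g$ is bounded and $a'<\Sigma_{11}$, the left side is the Laplace transform of a function with Gaussian decay. It is entire, so $g=0$.

**The lower bound.** As $\ell\to0$, we have $d(P_\ell,P)\to0$, and $W$ converges weakly to $\mathcal N(0,I)$. So $(X,Z)$ converges weakly to a calibrated law with $\|X_1-Z'\|^2=a'$. By Lemma 1, $\|Z'-T\|^2=V-a'$. The proof of (9) applies to this sequence. Letting $a'\to0$ and $a'\to V$ gives (2). ∎
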